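# A Short Proof of Recovery for Non-negative Matrix Factorization under Heavy Noise

Claude

*Autonomous unpublished manuscript*

## 1. Heavy noise spoils few entries of any row

Let $A=BC+N$, where $B$ is $d\times k$, $C$ is $k\times n$, and both are non-negative. Rows of $A$ are called *features* and columns are called *records*. Bhattacharyya, Goyal, Kannan and Pani (2016), cited below as BGKP, introduced the heavy noise assumption

$$\Big\|\frac1{|T|}\sum_{j\in T}N_{\cdot,j}\Big\|_1\le\delta^2\qquad\text{for all }T\subseteq[n]\text{ with }|T|\ge\delta n.\tag{1}$$

Our $\delta$ is their $\varepsilon_4$. Their main theorem (Theorem 1 of their supplement) states that the algorithm **TSVDNMF** recovers each column of $B$ to $\ell_1$ error $\varepsilon_0$. Its proof uses nine lemmas and the clustering theorem of Kumar & Kannan (2010).

Section 2 gives a proof in five short lemmas. The only outside fact it uses is that the truncated SVD is a best low-rank approximation. The assumptions on the data are those of BGKP, with the same constants, and the error improves to $8\delta<\varepsilon_0/5$.

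**One correction is needed.** We change two numerical tolerances in the pruning step of TSVDNMF. With the printed tolerances the theorem is false, even for $N=0$, as Section 3 shows. Section 4 obtains the same guarantee from a three-step algorithm that uses neither SVD nor $k$-means. The main proof does not depend on these two sections.

**Earlier work.** TSVDNMF descends from the topic modeling algorithm of Bansal et al. (2014). Our entrywise estimates and the outlines of Lemmas 2 and 4 follow BGKP. The simplification comes from two changes.

First, we compare the thresholded matrix with an explicit block matrix in Frobenius norm. All we then need to know about Lloyd's algorithm is that it never raises the cost. This is Lemma 3, which joins the projection argument of Drineas et al. (2004) to a standard counting argument, found in Lei & Rinaldo (2015, Lemma 5.3).

Second, we do not show that the records chosen in the last step are individually nearly pure. Lemma 5 compares two averages instead. Viewing that step as linear optimization over subset averages is the subset smoothing idea of Bhattacharyya & Kannan (2020), who assume a spectral bound on the noise and obtain Euclidean error bounds.

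We begin with the effect of (1) on a single row. Put

$$H_i=\{j:|N_{ij}|\ge\delta\},\qquad h=10\delta^2n.$$

**Lemma 1.** *If (1) holds with $0<\delta\le1/3$, then $|H_i|<h$ for every $i$.*

*Proof.* Let $H=\{j:N_{ij}\ge\delta\}$. By (1), $|H|<\delta n$. If $H\ne\emptyset$, then $\delta n>1$, so there is a set $U$ disjoint from $H$ with $\delta n\le|U|\le2\delta n$. Applying (1) to $H\cup U$ and to $U$ gives

$$\delta|H|\le\sum_{j\in H\cup U}N_{ij}-\sum_{j\in U}N_{ij}\le\delta^2(|H|+2|U|)<5\delta^3n.$$

Thus $|H|<h/2$. The same argument applies to $-N$. □

## 2. TSVDNMF: An Elementary Proof of Correctness

### 2.1. Notation

The parameters $\alpha,\beta,\rho,\varepsilon,\varepsilon_0,\delta\in(0,1)$ and $\gamma,p_0,w_0\in(0,1]$ satisfy

$$\varepsilon<\frac{\varepsilon_0}{20},\qquad\beta+\rho\le\min\big((1-5\varepsilon)\alpha,\ 0.6-4\alpha\varepsilon\big),\qquad\delta\le\min\Big(\frac{\alpha\gamma\varepsilon}2,\ \frac{\varepsilon_0w_0p_0}{16k^3}\Big).\tag{2}$$

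Columns of $B$ sum to $1$, and columns of $C$ sum to at most $1$. Besides (1), there are three assumptions.

**Dominant Basis Vectors.** The records are partitioned into sets $T_1,\dots,T_k$, each of size at least $w_0n$. For $j\in T_l$ we have $C_{lj}\ge\alpha$, and $C_{l'j}\le\beta$ for all $l'\ne l$.

**Nearly Pure Records.** Each set $P_l=\{j:C_{lj}\ge1-\delta\}$ has at least $\varepsilon_0n$ elements.

**Dominant Features.** There are disjoint sets $S_1,\dots,S_k\subseteq[d]$ with $\sum_{i\in S_l}B_{il}\ge p_0$. For $i\in S_l$ we have $B_{il}\ge\gamma$, and $B_{il'}\le\rho B_{il}$ for all $l'\ne l$.

Put $m=\lfloor\varepsilon_0n/4\rfloor$ and $r=\lfloor\varepsilon_0n/2\rfloor$. The algorithm averages $m$ records, so $m\ge1$ is understood, and hence $m\ge\varepsilon_0n/8$. From (2),

$$\delta<\alpha\gamma\varepsilon_0/40,\qquad4h<\delta n<m,\qquad2m\le r\le\varepsilon_0n/2.\tag{3}$$

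Since $\beta<1-\delta$, we have $P_l\subseteq T_l$. So $|T_l|\ge\varepsilon_0n$, and both $\varepsilon_0$ and $w_0$ are at most $1/k$.

**Algorithm.** The input is $A$, $k$ and the parameters. (If $k$ is unknown, Section 4 computes it.)

1. **Thresholding.** Compute $D$ as in Section 2.2.
2. **SVD.** Compute the rank-$k$ truncated SVD $D^{(k)}$ of $D$.
3. **Clustering.** Take an approximately optimal $k$-means partition of the columns of $D^{(k)}$. Starting from it, run Lloyd's algorithm on the columns of $D$, obtaining $R_1,\dots,R_k$.
4. **Features.** Let $g(i,l)$ be the $r$th largest of the entries $A_{ij}$, $j\in R_l$. With $\nu=\frac{1-\alpha\varepsilon}{\beta+\rho+2\alpha\varepsilon}$, put
$$J_l=\{i:\ g(i,l)>\gamma-2\delta\ \text{ and }\ g(i,l)>\nu g(i,l')\text{ for all }l'\ne l\}.$$
5. **Basis vectors.** Output the average $\hat B_{\cdot,l}$ of the $m$ records with the largest scores $\sum_{i\in J_l}A_{ij}$.

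BGKP leave the approximation factor in Step 3 unspecified. We allow any factor up to $80$, so the local search of Kanungo et al. (2004), with factor close to $9$, suffices. The number of Lloyd iterations and the breaking of ties are arbitrary.

### 2.2. Thresholding Procedure

1. Let $\nu_i$ be the $(1-\varepsilon_0/2)$-fractile of row $i$ of $A$. Any value between its $r$th and $(r+1)$st largest entries will do. Put $\zeta_i=\alpha\nu_i-2\delta$.
2. If $\zeta_i<0$, row $i$ of $D$ is zero and takes no further part. Otherwise call $i$ *active* and put $W_i=\{j:A_{ij}\ge\zeta_i\}$. Row $i$ of $D$ equals $\sqrt{\zeta_i}$ on $W_i$ and $0$ elsewhere.
3. Scan the active rows by increasing $|W_i|$. If row $i$ has not been pruned, it *prunes* each later unpruned row $i'$ for which
$$|W_i|\le|W_{i'}|-2h\qquad\text{and}\qquad|W_i\setminus W_{i'}|\le2h.\tag{4}$$
Pruning sets $D_{i'j}=0$ for all $j\notin W_i$.

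The correction is in (4), where BGKP use the tolerances $\varepsilon_0n/8$ and $\varepsilon_0n/4$, respectively.

**Theorem 1.** *Under (1) and the assumptions of Section 2.1, the outputs of TSVDNMF with pruning rule (4) can be numbered so that, for every $l$,*

$$\|B_{\cdot,l}-\hat B_{\cdot,l}\|_1\le8\delta<\varepsilon_0/5.$$

The proof follows the steps of the algorithm and is completed in Section 2.5.

### 2.3. Identifying Dominant Basis Vectors

Let $b_i=\max_lB_{il}$, attained at $l=l(i)$. For every $j\notin H_i$, the assumptions give

$$\begin{aligned}
A_{ij}&<b_i+\delta&&\text{always},&&\text{(5a)}\\
A_{ij}&>B_{il}-2\delta&&\text{if }j\in P_l,&&\text{(5b)}\\
A_{ij}&>\alpha b_i-\delta&&\text{if }j\in T_{l(i)},&&\text{(5c)}\\
A_{ij}&<(\beta+\rho)b_i+\delta&&\text{if }i\in S_l\text{ and }j\notin T_l.&&\text{(5d)}
\end{aligned}$$

**Lemma 2.** *There is a matrix $M$, whose column $M_{\cdot,j}$ depends only on the set $T_l$ containing $j$, with $\|D-M\|_F^2\le7h\alpha k$. Columns from different sets $T_l$ are at squared Euclidean distance at least $1.8\alpha p_0$.*

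*Proof.* By Lemma 1, (3), (5a) and (5b),

$$b_i-2\delta<\nu_i<b_i+\delta,\qquad\text{so}\qquad\alpha b_i-4\delta<\zeta_i<\alpha b_i-\delta.\tag{6}$$

For $i\in S_l$, (2) gives $\zeta_i>0.9\alpha b_i$ and $(\beta+\rho)b_i\le\alpha b_i-10\delta$. Hence (5c) and (5d) yield

$$|T_{l(i)}\setminus W_i|<h\ \text{ for every active }i,\qquad|W_s\setminus T_l|<h\ \text{ for every }s\in S_l.\tag{7}$$

*No $s\in S_l$ is pruned.* If $i$ pruned $s$, then (4) and (7) would give $|T_{l(i)}\setminus T_l|<4h<\varepsilon_0n$, forcing $l(i)=l$. But then $|W_i|>|T_l|-h>|W_s|-2h$, contrary to (4).

*Every active row ends up close to some $T_l$.* Suppose $i$ is never pruned. Put $l=l(i)$ and pick $s\in S_l$. By (7), $|W_s\setminus W_i|<2h$. Since $s$ did not prune $i$, we have $|W_i|<|W_s|+2h<|T_l|+3h$. Therefore

$$|W_i\triangle T_l|=|W_i|-|T_l|+2|T_l\setminus W_i|<5h.$$

Every other active row $i'$ is pruned by such an $i$. It retains the set $W_i\cap W_{i'}$, which by (4) differs from $T_{l(i)}$ in fewer than $7h$ places.

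Define each active row $i$ of $M$ to be $\sqrt{\zeta_i}$ times the indicator of the set $T_l$ just found for it, and let the other rows be zero. Then

$$\|D-M\|_F^2\le7h\sum_i\alpha b_i\le7h\alpha k.$$

Rows in $S_l$ receive the set $T_l$. So the squared distance between columns from $T_l$ and $T_{l'}$ is at least $\sum_{i\in S_l\cup S_{l'}}\zeta_i\ge1.8\alpha p_0$. □

The next lemma holds for an arbitrary matrix $D$.

**Lemma 3.** *Let $M$ have exactly $k$ distinct columns, at pairwise squared distance at least $\Delta>0$. Group the records into $k$ classes according to their column of $M$. Suppose each class has more than $t=400\|D-M\|_F^2/\Delta$ members. Then the clusters found by Steps 2 and 3, suitably numbered, agree with the classes on all but at most $t$ records.*

*Proof.* For a partition $\mathcal R$, let $\mathrm{cost}_X(\mathcal R)$ be the sum of squared distances from the columns of $X$ to the means of their parts. Let $\mathcal T$ be the partition into classes and put $E=\|D-M\|_F^2$. Means minimize squared distance, so $\mathrm{cost}_D(\mathcal T)\le E$. Also $M$ has rank at most $k$, so $\|D-D^{(k)}\|_F^2\le E$.

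The column spaces of $D^{(k)}$ and $D-D^{(k)}$ are orthogonal, so $\mathrm{cost}_D=\mathrm{cost}_{D^{(k)}}+\mathrm{cost}_{D-D^{(k)}}$. The starting partition $\mathcal R_0$ therefore satisfies

$$\mathrm{cost}_D(\mathcal R_0)\le80\,\mathrm{cost}_{D^{(k)}}(\mathcal T)+\|D-D^{(k)}\|_F^2\le81E.$$

Neither reassigning points to their nearest centers nor recomputing means raises the cost. Thus, if $K_{\cdot,j}$ is the mean of the final cluster containing $j$,

$$\|K-M\|_F\le\|K-D\|_F+\|D-M\|_F\le10\sqrt E.$$

Discard the records with $\|K_{\cdot,j}-M_{\cdot,j}\|_2^2\ge\Delta/4$. There are at most $t$ of them. By the triangle inequality, two remaining records in the same cluster belong to the same class. All $k$ classes still have members, and there are only $k$ clusters. Hence clusters and classes coincide on the remaining records. □

For $k\ge2$, apply Lemma 3 to the matrix of Lemma 2. By (2) and $\varepsilon_0,w_0\le1/k$,

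$$t\le\frac{2800\,hk}{1.8\,p_0}\le2^{14}\,\frac{\delta^2kn}{p_0}\le2^{14}\,\frac{\varepsilon_0n}{256k^8}\le\frac{\varepsilon_0n}4.$$

So the clusters can be numbered in such a way that

$$\text{at most }m\text{ records lie outside }\textstyle\bigcup_l(R_l\cap T_l).\tag{8}$$

For $k=1$, (8) is trivial.

### 2.4. Identifying Dominant Features

Call $i$ a *marker* for $l$ if $b_i>37\delta$ and $B_{il'}\le0.7b_i$ for all $l'\ne l$. In that case $B_{il}=b_i$.

**Lemma 4.** *Each $J_l$ is a non-empty set of markers for $l$.*

*Proof.* By (8), $R_l$ contains at least $\varepsilon_0n-m-h\ge r$ records of $P_l\setminus H_i$. So (5a) and (5b) give, for all $i$ and $l$,

$$B_{il}-2\delta<g(i,l)<b_i+\delta.\tag{9}$$

Let $i\in S_l$, so that $g(i,l)>\gamma-2\delta$. For $l'\ne l$, fewer than $m+h\le r$ records of $R_{l'}$ lie in $T_l\cup H_i$. By (5d) and $2\delta\le\alpha\varepsilon b_i$,

$$\nu g(i,l')<\nu(\beta+\rho+2\alpha\varepsilon)b_i=(1-\alpha\varepsilon)b_i\le b_i-2\delta<g(i,l).$$

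Thus $J_l\supseteq S_l\ne\emptyset$.

Now let $i\in J_l$. By (9), $b_i>\gamma-3\delta>37\delta$. By (2), $1/\nu\le0.6$. So for $l'\ne l$,

$$B_{il'}<g(i,l')+2\delta<0.6(b_i+\delta)+2\delta<0.7b_i.\qquad\square$$

### 2.5. Finding Basis Vectors

**Lemma 5.** *Let $J$ be any non-empty set of markers for $l$. The average of the $m$ records with the largest scores $\sum_{i\in J}A_{ij}$ is within $\ell_1$ distance $8\delta$ of $B_{\cdot,l}$.*

*Proof.* Let $U$ be the set of chosen records, and let $c$ be the average of $C_{\cdot,j}$ over $U$. Write $c_l=1-\eta$, so that the other coordinates of $c$ sum to at most $\eta$. Put $\sigma=\sum_{i\in J}B_{il}>37\delta$.

Both $U$ and $P_l$ have at least $m>\delta n$ elements, so (1) applies to each. The mean score on $U$ is therefore at most $(1-\eta)\sigma+0.7\eta\sigma+\delta^2$. The mean score on $P_l$ is at least $(1-\delta)\sigma-\delta^2$. By the choice of $U$, the first mean is at least the second. Hence

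$$0.3\eta\le\delta+2\delta^2/\sigma\le1.1\delta.$$

By (1), the average of the chosen records is within $\delta^2$ of $Bc$. Also $\|Bc-B_{\cdot,l}\|_1\le2\eta$. The total error is at most $2\eta+\delta^2\le8\delta$. □

*Proof* (**of Theorem 1**). Number the clusters as in (8). By Lemma 4, we may apply Lemma 5 to each $J_l$. Finally, $8\delta<\varepsilon_0/5$ by (3). □

## 3. The printed pruning rule can fail

Lemma 7 of BGKP asserts that no thresholded row splits a set $T_l$ by more than $4\delta n$ records. With the printed tolerances, however, a pruned row can miss as many as $\varepsilon_0n/4$ records of its $T_l$. If that row has large weight, $k$-means may prefer to split $T_l$ and merge two other classes.

**Proposition 1.** *With the tolerances $\varepsilon_0n/8$ and $\varepsilon_0n/4$ in (4), TSVDNMF fails to achieve error $\varepsilon_0$ on a noiseless instance satisfying all the assumptions of BGKP.*

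*Proof.* Take $k=3$, $n=32$, $p=10^{-5}$, $\delta=10^{-9}$, $N=0$ and

$$B=\begin{pmatrix}1/3&0&0\\0&p&0\\0&0&p\\1/3&1-p&0\\1/3&0&1-p\end{pmatrix}.$$

On $T_1$, the columns of $C$ are nine copies of the unit vector $e_1$ and one copy of $e_1/2$. Call this last record $x$. On $T_l$, for $l=2,3$, they are one copy of $e_l$ and ten copies of $(1-\delta)e_l$. The assumptions of Section 2.1 hold with

$$S_l=\{l\},\quad\alpha=\tfrac13,\quad\beta=\rho=\tfrac1{10},\quad\varepsilon=\tfrac1{100},\quad\varepsilon_0=w_0=\tfrac14,\quad\gamma=p_0=p.$$

The further conditions of BGKP, $\delta\le\varepsilon_0^2/4$ and $\|A_{\cdot,j}\|_1\le1$, also hold. Here $m=2$, $r=4$, and the printed tolerances are $1$ and $2$.

We have $\zeta_1=1/9-2\delta$ and $0<\zeta_2=\zeta_3<p/3$, while $\zeta_4=\zeta_5$ is just below $1/3$. So $W_l=T_l$ for $l\le3$, and

$$W_4=(T_1\setminus\{x\})\cup T_2,\qquad W_5=(T_1\setminus\{x\})\cup T_3.$$

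Row 1 prunes rows 4 and 5, leaving both supported on $T_1\setminus\{x\}$.

Let $M$ be $D$ with rows 2 and 3 set to zero. Its classes are $T_1\setminus\{x\}$, $\{x\}$ and $T_2\cup T_3$. We may take $\Delta=0.1$, and $\|D-M\|_F^2\le22p/3$. Lemma 3 applies with $t<1$, so Step 3 returns exactly these three classes.

Step 4 now asks for the fourth largest entry in a cluster of size one, so the algorithm has no defined output. It still fails if the missing value is taken to be $0$, $-\infty$, or anything else at most $A_{ix}$. Indeed, the cluster $T_2\cup T_3$ then gets $J=\{2,3\}$, with rows 4 and 5 excluded because $\nu>3$. Its two highest-scoring records are $B_{\cdot,2}$ and $B_{\cdot,3}$. Their average is at $\ell_1$ distance at least $2/3>\varepsilon_0$ from every column of $B$. □

## 4. Recovery without SVD or clustering

Lemma 5 needs only one marker for each $l$, and sorting the thresholded rows already finds one. Put $\theta=\beta+\rho+2\alpha\varepsilon\le0.6$. The following algorithm does not need to know $k$.

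1. Call row $i$ *active* if $\nu_i>\gamma-2\delta$. For such rows, redefine $W_i=\{j:A_{ij}\ge\theta\nu_i\}$.
2. Scan the active rows by increasing $|W_i|$. Keep $i$ if $|W_i\cap W_{i'}|<m$ for every row $i'$ kept so far.
3. For each kept row $i$, output the average of the $m$ records with the largest $A_{ij}$.

**Theorem 2.** *Under the assumptions of Theorem 1, this algorithm returns exactly $k$ vectors, one within $\ell_1$ distance $8\delta$ of each column of $B$. The condition $\delta\le\varepsilon_0w_0p_0/(16k^3)$ is not needed.*

*Proof.* By (6), every dominant feature is active, and every active row has $b_i>\gamma-3\delta>\max(37\delta,\,0.9\gamma)$. Using (2) and (6),

$$\theta\nu_i<(1-3\varepsilon)\alpha b_i+\delta\le\alpha b_i-\delta\quad\text{for active }i,$$

$$\theta\nu_s>\theta b_s-2\delta\ge(\beta+\rho)b_s+\delta\quad\text{for }s\in S_l.$$

So (7) holds for the new sets, by (5c) and (5d).

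Let $i_l$ be the first row in the scan with $l(i)=l$. For $s\in S_l$ we have $|W_{i_l}|\le|W_s|<|T_l|+h$, and so $|W_{i_l}\setminus T_l|<2h$ by (7). Two of the sets $W_{i_1},\dots,W_{i_k}$ therefore share fewer than $4h<m$ records. On the other hand, any active row with $l(i)=l$ has $|W_i\cap W_{i_l}|>\varepsilon_0n-2h\ge m$. By induction along the scan, the kept rows are exactly $i_1,\dots,i_k$.

Fix $i=i_l$ and $l'\ne l$. The set $P_{l'}$ is disjoint from $T_l$ and has more than $3h$ elements, so it contains some $j\notin W_i\cup H_i$. By (5b) and (6),

$$B_{il'}<A_{ij}+2\delta<0.6(b_i+\delta)+2\delta<0.7b_i.$$

Thus $i_l$ is a marker for $l$, and Lemma 5 applies with $J=\{i_l\}$. □
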